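# Robust Sequence Interpolation with Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alcalde, Fantuzzi and Zuazua proved that $\mathcal O(dM)$ transformer parameters suffice to map $N$ sequences in $\mathbb R^d$, of any lengths, exactly onto outputs with $M$ tokens in total. We determine the cost of making this interpolation stable. Suppose the inputs are at Hausdorff distance at least $\delta$ from each other, and every sequence within distance $r$ of an input must receive the output of that input. If $k<\delta/(2r)<k+1$ for an integer $k\ge1$, then for large $N$ the optimal length-independent parameter count of hardmax ReLU transformers is $\Theta_k(d(N^{1+1/k}+M))$. Independence of the input length therefore survives, but linearity in $N$ fails at every fixed ratio $r/\delta$. The lower bound allows arbitrary real weights, depth, width, number of heads and weight sharing. The upper bound uses one rank-one head and feed-forward layers of width at most four.

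**Keywords:** Transformers, Interpolation, Robustness, Hausdorff Distance, Extremal Graphs

## 1 Introduction

A transformer applies the same weights to sequences of every length. Alcalde, Fantuzzi and Zuazua [1] used this feature to interpolate datasets with a number of parameters that is linear in the total output length, however long the inputs are. They treat sequences as sets and compare them in the Hausdorff distance.

Their construction addresses individual tokens with narrow hat functions, and it gives no guarantee for a sequence that is only close to an input. We determine how far their result can be improved in this respect.

### 1.1 Summary of contributions

- *A superlinear lower bound.* Stability at any fixed fraction of the separation between inputs requires a number of parameters that is superlinear in the number of sequences.
- *A matching construction.* A single-head transformer attains the lower bound, including its dependence on the dimension and the output length.
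- *A staircase of exponents.* As the radius of stability decreases, the optimal exponent takes the values $2,\frac32,\frac43,\frac54,\dots$. We locate every jump.

### 1.2 Problem statement

As in [1], a *sequence* is a finite non-empty tuple of *tokens* in $\mathbb R^d$, and equality of sequences means equality of the underlying sets. We write $|\cdot|$ for the Euclidean norm and
$$d_H(X,X')=\max\Big\{\max_{x\in X}\operatorname{dist}(x,X'),\ \max_{x'\in X'}\operatorname{dist}(x',X)\Big\}.$$
Fix $d\ge1$, $N\ge2$ and $\delta>2r>0$. A dataset consists of pairs $(X^j,Y^j)$, $j\in[N]$. The output $Y^j$ has $m^j$ distinct tokens, and $M=\sum_jm^j$.

**Problem 1.1** (Robust interpolation). Find a transformer $\mathrm T$ such that $\mathrm T(X)=Y^j$ whenever $d_H(X,X^j)\le r$.

A perturbation may move, insert or delete tokens, provided it stays within Hausdorff distance $r$. We use a quantitative form of the distinctness assumptions in [1].

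**Assumption 1.2.**

i) $d_H(X^i,X^j)\ge\delta$ for $i\ne j$.

ii) Each $X^j$ contains $\max\{2,m^j\}$ tokens with pairwise distances greater than $2r$.

The first condition makes the balls around the inputs disjoint. The second prevents a perturbation from merging an input into a single token, or into fewer tokens than its output has.

**Example 1.3.** Choose distant sites $z_{uv}\in\mathbb R$, one for each pair $u<v$. Near $z_{uv}$, give $X^u$ the token $z_{uv}$, give $X^v$ the token $z_{uv}+2$, and give every other input the token $z_{uv}+1$. Then $\delta=2$. If $r<1/2$, any one site involving $u$ suffices to recognize $X^u$. If $r\ge1/2$, perturbations of $X^u$ and $X^v$ can agree everywhere except near $z_{uv}$, so all $\binom N2$ sites matter.

### 1.3 Main results

Let $P^\star=P^\star(N,M,d,\delta,r)$ be the least number of parameters of a hardmax architecture that can solve Problem 1.1 for every dataset satisfying Assumption 1.2. Architectures are defined in Section 3. The weights may depend on the dataset, and the input lengths are unrestricted.

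**Theorem 1.4** (Lower bound). *For every integer $k\ge1$ there is $c_k>0$ such that, if $\delta<2(k+1)r$, then*
$$P^\star\ge c_k\,d\,(N^{1+1/k}+M).$$
*If $\delta<4r$, then also $P^\star\ge d\binom N2$. Both bounds remain true if only perturbations with pairwise distinct tokens are considered.*

**Theorem 1.5** (Upper bound). *Let $k\ge1$ be an integer with $\delta>2kr$. Set $\gamma=\delta/k-2r$ and $\Lambda=\log_2(2d\delta/\gamma)$. For every dataset satisfying Assumption 1.2, Problem 1.1 is solved by a hardmax transformer with*
$$L=\mathcal O\big(k^2N^{1+1/k}+M+N(d+\log N)\Lambda\big)\ \text{blocks}\quad\text{and}\quad\mathcal O(dL)\ \text{parameters}.$$
*It has embedding dimension $d+\mathcal O(1)$, feed-forward width at most $4$, and one head whose matrices have rank at most one. The implied constants are absolute.*

**Corollary 1.6.** *If $k<\delta/(2r)<k+1$ and $N$ is large in terms of $d$ and $\delta/r$, then*
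$$P^\star=\Theta_k\big(d\,(N^{1+1/k}+M)\big).$$

For single-token outputs, the first regimes are as follows.

| $\delta/r$ | $(2,4)$ | $(4,6)$ | $(6,8)$ | $(8,10)$ |
|---|---|---|---|---|
| order of $P^\star$ | $dN^2$ | $dN^{3/2}$ | $dN^{4/3}$ | $dN^{5/4}$ |

Theorem 1.4 covers the hardmax architecture of [1]. The architecture in Theorem 1.5 differs from it in two ways. Tokens are padded with a constant number of zeros, and the value matrices have rank at most one instead of being scalar.

### 1.4 Related work

Besides [1], memorization by transformers is studied for discrete labels in [2, 3], and for a fixed dictionary of attention blocks in [4]. These works prescribe outputs only at the data. The lower bound in [1] is $dM$, for smooth parametrizations. Robust memorization has been studied for vectors [5, 6, 7]. We are not aware of earlier bounds for Problem 1.1.

The functions $X\mapsto\operatorname{dist}(z,X)$ embed the Hausdorff distance in $\ell_\infty$, a fact used for nearest-neighbor search in [8]. The closest precedent for our combinatorial step is due to White and Zhang [9]. They show that $N^{1+1/c}$ of the coordinates of $N$ points in $\ell_\infty$ preserve distances up to a factor $\mathcal O(c)$, and that distortion below $2$ can require $\binom N2$ coordinates. Example 1.3 is the sequence version of the latter fact. Lemma 4.3 treats only one distance scale, but has the exact constant needed to locate the jumps.

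The use of dense graphs without short cycles as obstructions to embeddings is classical [10]. We use Conlon's graphs with few short paths [11]. Lemma 4.2 is an elementary relative of the theta-graph bounds in [12, 13].

Counting coordinates does not by itself give either theorem. A transformer might find the relevant sites by inspecting its input, and it must also turn its measurements into an answer. Our lower bound develops three earlier ideas:

- Sontag's parameter counting [14].
- The observation that hardmax leaders are extreme points [1].
- The observation that piecewise linear pooling cannot detect mean-preserving changes inside a linear region [15].

The construction uses bit extraction [16] and Yarotsky's approximation of the square [17].

### 1.5 Parameter complexity of sequences versus vectors

For vectors in a fixed dimension, ReLU networks memorize $N$ labels robustly with at most $N$ parameters, up to logarithmic factors, at every fixed robustness ratio [7]. Corollary 1.6 shows that this has no analogue for sequences, even when $d=1$. Different pairs of sequences can differ in different places. A robust transformer must store about $N^{1+1/k}$ of these places, at a cost of $d$ parameters each.

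### 1.6 Organization of the paper

Section 2 draws consequences for the two theorems of [1]. Section 3 defines the architecture, and Section 4 contains the auxiliary results. Theorems 1.4 and 1.5 are proved in Sections 5 and 6. Section 7 lists open questions.

## 2 Implications for exact interpolation

We first find the radius at which the parameter count of [1] can nearly be recovered.

**Corollary 2.1.** *Fix $d$ and let $M=N$. If $P^\star=\mathcal O(N)$, then $\delta/r=\Omega(\log N)$. If $\delta/r\ge4\lceil\log_2N\rceil$, then $P^\star=\mathcal O(N\log^2N)$.*

*Proof.* The second claim is Theorem 1.5 with $k=\lceil\log_2N\rceil$.

For the first, let $k=\lfloor\delta/(2r)\rfloor$ and $\Delta=N^{1/(2k)}$. Some graph on $[N]$ has at least $N\Delta/5$ edges and no cycle of length at most $2k$. If $\Delta<2$, take a path. Otherwise, a random graph with edge probability $\Delta/N$ has on average $\Delta(N-1)/2$ edges and at most $N/3$ such cycles, and we delete an edge from each cycle. Proposition 5.1 below, with $t=1$, gives $P^\star\ge dN^{1+1/(2k)}/5$. ∎

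The softmax theorem of [1] has no robust version, which is why we work with hardmax.

**Proposition 2.2.** *If $X^a$ and $X^b$ share a token $x$ and $Y^a\cap Y^b=\emptyset$, then no softmax transformer solves Problem 1.1, for any $r>0$.*

*Proof.* Append to $X^a$ a set of $n$ tokens within distance $\min\{r,1/n\}$ of $x$. All states and scores are bounded uniformly in $n$, so the original tokens receive total attention $\mathcal O(1/n)$. By induction over the layers, the states of the appended tokens converge uniformly to those of the one-token input $(x)$. Hence $\mathrm T((x))\subset Y^a$. The same argument applies to $b$, a contradiction. ∎

## 3 The transformer architecture

### 3.1 Feed-forward layers

Let $\sigma(t)=\max\{t,0\}$. A feed-forward layer acts on each token of a sequence in $\mathbb R^D$ by
$$x\mapsto\Gamma x+W\sigma(Ux+b).$$
Its width is the number of rows of $U$.

### 3.2 Self-attention layers

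A hardmax layer with heads indexed by $\nu$ acts by
$$x_i\mapsto\Gamma x_i+\sum_\nu\frac{V_\nu}{|\mathcal C_i^\nu|}\sum_{l\in\mathcal C_i^\nu}x_l,\qquad\mathcal C_i^\nu=\operatorname*{arg\,max}_l\,\langle A_\nu x_i,x_l\rangle.$$
A softmax layer instead averages all tokens, with weights proportional to $\exp\langle A_\nu x_i,x_l\rangle$.

### 3.3 The transformer

A transformer consists of a tokenwise affine embedding $\mathbb R^d\to\mathbb R^D$, finitely many layers, and a tokenwise affine read-out $\mathbb R^D\to\mathbb R^d$. A *block* is a feed-forward layer followed by an attention layer.

An *architecture with $P$ parameters* fixes the types and sizes of the layers, and specifies each matrix and bias entry as a polynomial in $\theta\in\mathbb R^P$ with rational coefficients. This includes dense, sparse, low-rank and shared weights. We write $\mathrm T_\theta$ for the resulting transformer.

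In Theorem 1.5, the embedding appends zeros, the read-out drops the extra coordinates, and $\Gamma=I$. Each block has $\mathcal O(d)$ parameters. After padding with identity blocks, one architecture serves all datasets.

## 4 Useful technical results

### 4.1 Graphs with few short paths

Paths have no repeated vertices, and $e(G)$ is the number of edges of $G$. We use the following theorem of Conlon [11]: for each $k\ge2$ there is $t_0$ such that, for every $N$, some graph on $N$ vertices has $\Omega_k(N^{1+1/k})$ edges and at most $t_0$ paths of length $k$ between any two vertices.

**Lemma 4.1.** *For each $k\ge1$ there are $t,c>0$ such that, for every $N\ge2$, some graph on $[N]$ has at least $cN^{1+1/k}$ edges and at most $t$ paths of length at most $k$ between any two vertices.*

*Proof.* For $k=1$, take the complete graph. For bounded $N$, take one edge. Otherwise, start from Conlon's graph and repeatedly isolate vertices of degree at most $(t_0+2)(k+1)$. This removes $\mathcal O_k(N)$ edges.

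Suppose $t_0+1$ paths of the same length $j<k$ join $u$ to $v$ in the remaining graph. The degree bound allows us to extend all of them by one common path of length $k-j$ that starts at $v$ and uses only new vertices. This contradicts the choice of $t_0$. Hence $t=kt_0$ works. ∎

**Lemma 4.2.** *Let $G$ have $n$ vertices, and let $f\ge1$. Suppose that for any two distinct vertices, some set of at most $f$ edges meets every path of length at most $k$ between them. Then*
$$e(G)\le kn+8f^{1-1/k}n^{1+1/k}.$$

*Proof.* Let $w_j$ be the largest number of paths of length $j$ with given first and last vertices, so $w_0=1$ and $w_1\le1$. For $2\le j\le k$, each such path traverses one of at most $f$ edges, in one of two directions. Splitting the path at that edge gives
$$w_j\le2f\sum_{i=0}^{j-1}w_iw_{j-1-i}.$$
The recursion for the Catalan numbers yields $w_j\le2^j\mathrm{Cat}_jf^{j-1}\le8^jf^{j-1}$ for $1\le j\le k$.

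The graph $G$ has a subgraph of minimum degree at least $\Delta=e(G)/n$. If $\Delta>k$, at least $(\Delta-k)^k$ paths of length $k$ start at any vertex of this subgraph. Thus $(\Delta-k)^k\le n8^kf^{k-1}$, which proves the claim. ∎

For $z\in\mathbb R^d$, put
$$\varphi_z(X)=\min\{\delta,\operatorname{dist}(z,X)\}.$$
This function is $1$-Lipschitz for $d_H$. We say that $z$ *resolves* $\{a,b\}$ if $|\varphi_z(X^a)-\varphi_z(X^b)|\ge\delta/k$.

**Lemma 4.3** (Witnesses). *For any $n$ inputs satisfying Assumption 1.2 i), there are at most $\min\{n^2,34kn^{1+1/k}\}$ points that together resolve all pairs.*

*Proof.* For each pair $\{u,v\}$, choose a token $z_{uv}$ of one of the two inputs at distance at least $\delta$ from the other. The values of $\varphi_{z_{uv}}$ on these inputs are $0$ and $\delta$. Hence $z_{uv}$ resolves an edge of every path of length at most $k$ from $u$ to $v$.

Select these points greedily, always taking one that resolves the largest number $f$ of unresolved pairs. The number $f$ never increases, and it is positive until all pairs are resolved. At each step, the graph of unresolved pairs satisfies the hypothesis of Lemma 4.2. The number of steps with $2^i\le f<2^{i+1}$ is therefore at most
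$$2^{-i}\big(kn+8\cdot2^{(i+1)(1-1/k)}n^{1+1/k}\big)\le2^{-i}kn+16\cdot2^{-i/k}n^{1+1/k}.$$
Sum over $i\ge0$, using $1-2^{-1/k}\ge1/(2k)$. ∎

### 4.2 Structural lemmas for transformer blocks

We work in the architecture of Theorem 1.5 and call the extra coordinates *registers*. One block can perform $x\mapsto x+w\sigma(\lambda(x))$ for any vector $w$ and affine function $\lambda$. Since $t=\sigma(t)-\sigma(-t)$, a constant number of blocks can clear a coordinate, or write into a register an affine function, an absolute value, a maximum or a minimum. Scratch registers are cleared and reused, so each routine below needs only a constant number of them.

**Lemma 4.4** (Feed-forward routines).

i) *Fix vectors $w_1,\dots,w_n$. If a register holds $i\in[n]$, then $\mathcal O(n)$ blocks add $w_i$ to the other coordinates.*

ii) *If a register holds an integer in $[0,2^p)$, then $\mathcal O(b)$ blocks move the first $b$ of its $p$ binary digits to another register.*

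iii) *Fix $\tau:[n]^2\to\{0,\dots,2^b-1\}$. If two registers hold $i,j\in[n]$, then $\mathcal O(nb)$ blocks compute $\tau(i,j)$.*

iv) *For $0<\varepsilon<1$, $\mathcal O(\log(2/\varepsilon))$ blocks compute $t^2$ on $[0,1]$ with error at most $\varepsilon$.*

*Proof.* i) For integers $i,a$, the indicator of $i=a$ equals $\sigma(i-a+1)-2\sigma(i-a)+\sigma(i-a-1)$.

ii) The leading digit of $Z$ is $\beta=\sigma(Z-2^{p-1}+1)-\sigma(Z-2^{p-1})$. Record it, subtract $2^{p-1}\beta$, and repeat.

iii) Use i) to load $\sum_a\tau(i,a)2^{b(a-1)}$, and remove its $nb$ digits one at a time. When the digit $\beta$ of weight $2^{b(a-1)+e}$ is removed, where $0\le e<b$, add $2^e\sigma(\beta-|j-a|)$ to the result.

iv) Let $g(t)=\min\{2t,2-2t\}$. By [17, proof of Proposition 2], $t-\sum_{i=1}^m4^{-i}g^{\circ i}(t)$ differs from $t^2$ by at most $4^{-m-1}$ on $[0,1]$. Store the current iterate and the partial sum. ∎

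The next lemma extracts an exact step function from hardmax attention.

**Lemma 4.5** (Attention routines).

i) *A constant number of blocks give every token the minimum, or the mean, of a coordinate over the sequence.*

ii) *Fix $\eta>0$ and a register $u$. There are $\mathcal O(d)$ blocks that compute $\mathbf 1[u_i\ge0]$ at every token $i$, for all sequences whose first $d$ coordinates form a set of diameter at least $\eta$.*

*Proof.* Let $w$ be a coordinate and $v$ a cleared register. The layer with $A=e_we_u^\top$ and $V=e_ve_w^\top$ writes into $v_i$ the maximum $w_+$, the mean $\bar w$, or the minimum $w_-$ of $w$, according as $u_i$ is positive, zero or negative. A constant $u$ gives i).

For ii), apply this layer and set $u_i'=v_i-(w_-+\bar w)/2$. If $w$ is not constant, then $u'_i>0$ when $u_i\ge0$, and $u'_i<0$ otherwise. Apply the layer again with $u'$, and subtract $w_-$. The result is $(w_+-w_-)\mathbf 1[u_i\ge0]$, and this formula also holds when $w$ is constant.

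Sum these results over the first $d$ coordinates. The spreads $w_+-w_-$ add up to at least $\eta$, so it remains to divide by $\eta$ and take the minimum with $1$. ∎

## 5 Proof of Theorem 1.4

The main step is the following statement.

**Proposition 5.1.** *Let $\delta<2(k+1)r$. Let $H$ be a graph on $[N]$ with at most $t$ paths of length at most $k$ between any two vertices. Then $P^\star\ge d\,e(H)/t$, even if perturbations must have distinct tokens.*

### 5.1 Proof strategy

Fix an architecture with $\ell$ layers and $P<d\,e(H)/t$ parameters. We defeat it in four steps.

1. **The dataset.** Each input fills a large cube, apart from holes at generic sites. Only the radii of the holes depend on the input.
2. **Exposed sites.** Short computations from the parameters can locate at most $P/d$ sites.
3. **Freezing.** On suitable inputs, the transformer is affine on each of a bounded number of polytopes. It then cannot detect holes that avoid their vertices and centers.
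4. **Fooling.** The exposed holes fail to distinguish the ends of some edge of $H$.

### 5.2 The dataset

Dividing the input by an integer before the embedding does not change $P$. We may therefore multiply $\delta$ and $r$ by a large integer and assume that some $s>0$ satisfies
$$(k+1)s\ge\delta+4\sqrt d,\qquad s/2+6\sqrt d\le r.\tag{5.1}$$
Fix an integer $R\ge(k+1)s+2\sqrt d$.

For each pair $p=\{u,v\}$ with $u<v$, choose a set $F_p$ of at most $t$ edges of $H$ that meets every path of length at most $k$ from $u$ to $v$. Define
$$h_p(j)=s\min\{k+1,\operatorname{dist}_{H-F_p}(u,j)\},\qquad j\in[N].$$
Then $h_p(u)=0$, $h_p(v)=(k+1)s$, and
$$|h_p(a)-h_p(b)|\le s\quad\text{for every edge }ab\text{ of }H-F_p.\tag{5.2}$$

Choose points $\zeta_p\in(0,1)^d$ whose coordinates, taken all together, are algebraically independent over $\mathbb Q$. For a large integer $K$, the *sites* are $z_p=K\zeta_p$. We assume they are more than $20R\sqrt d$ from each other and from the boundary of $[0,K]^d$.

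Given radii $g=(g_p)$ in $[0,(k+1)s]$, put
$$\Omega(g)=\{x\in[0,K]^d:\ |x-z_p|\ge g_p\text{ for all }p\}.$$
We have
$$d_H(\Omega(g),\Omega(g'))=\max_p|g_p-g'_p|,\qquad d_H(\Omega(g),\Omega(g)\cap\mathbb Z^d)\le2\sqrt d.\tag{5.3}$$
The identity follows by moving points radially. For the inequality, first move a point by at most $\sqrt d$ so that it is at least $\sqrt d$ from every hole, and then round it.

The inputs are $X^j=\Omega(h(j))\cap\mathbb Z^d$. By (5.1) and (5.3), they are $\delta$-separated. Take any pairwise disjoint outputs with $M$ tokens in total. Assumption 1.2 ii) holds when $K$ is large.

### 5.3 Exposed sites

Given $\theta$ and $K$, a number has *cost at most $\kappa$* if it can be obtained from $1,K,\theta_1,\dots,\theta_P$ by at most $\kappa$ operations $+,-,\times,\div$. The cost of a point or an affine map is the largest cost of its entries. A pair $p$ is *$\kappa$-exposed* if some point of cost at most $\kappa$ lies within distance $R$ of $z_p$.

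**Lemma 5.2.** *Fix $\kappa$. If $K$ is large enough, then for every $\theta$ at most $P/d$ pairs are $\kappa$-exposed.*

*Proof.* The numbers of cost at most $\kappa$ are values of finitely many rational functions of $(\theta,K)$ over $\mathbb Q$. Fix $P+1$ of these functions, $f=(f_0,\dots,f_P)$, and a vector $\xi$ of $P+1$ different coordinates of the points $\zeta_p$.

The $P+2$ functions $1/K,f_0/K,\dots,f_P/K$ of $P+1$ variables satisfy a non-zero polynomial relation $Q(1/K,f/K)=0$ over $\mathbb Q$. After dividing $Q$ by a power of its first variable, we may assume that $Q(0,\cdot)$ is not the zero polynomial. Algebraic independence gives $Q(0,\xi)\ne0$.

By continuity, for large $K$ there is no $\theta$ with $\|f(\theta,K)/K-\xi\|_\infty\le R/K$. There are finitely many choices of $f$ and $\xi$, and more than $P/d$ exposed pairs would satisfy this inequality for one of them. ∎

### 5.4 Freezing

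A *cell* is the interior of a $d$-dimensional convex polytope in $[0,K]^d$. Its *center* is the average of its vertices. If a cell $C$ has $q$ vertices and center $c$, then
$$c-\lambda(x-c)\in C\qquad\text{for }x\in C,\ 0\le\lambda\le1/q.\tag{5.4}$$
Indeed, this point is a convex combination of the vertices with coefficients at least $(1+\lambda)/q-\lambda>0$.

A *template* consists of a finite non-empty set of points, called *pins*, and a finite list of cells, which may overlap. Each cell $C$ has a positive integer *load* $n_C$. A sequence *fits* the template if it can be split into one copy of each pin and, for each cell $C$, a group of $n_C$ tokens in $C$ whose mean is the center of $C$.

The template has *complexity at most $\kappa$* if it has at most $\kappa$ pins, cells and vertices, and all pins, vertices, centers and loads have cost at most $\kappa$.

**Lemma 5.3** (Freezing). *For every $\kappa$ there is $\kappa'$ such that the following holds for all large $K$, uniformly in $\theta$. Let $\mathcal T$ be a template of complexity at most $\kappa$ with loads at least $K^{d+2+\ell}$. There is a template $\mathcal T'$ of complexity at most $\kappa'$, with loads at least $K^{d+2}$, such that:*

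i) *Every pin of $\mathcal T$ is a pin of $\mathcal T'$. Every other pin and every cell of $\mathcal T'$ lies in a cell of $\mathcal T$.*

ii) *Every point in the closure of a cell of $\mathcal T$ is at distance less than $1$ from a cell of $\mathcal T'$.*

iii) *The output of $\mathrm T_\theta$ at a given pin is the same for all sequences that fit $\mathcal T'$.*

*Proof.* Here "bounded" means bounded in terms of $\kappa$ and the architecture, independently of $\theta$ and $K$.

We process the layers in order and maintain the following invariant. There are vectors $y_z$ and affine maps $f_C$ of bounded cost such that, on every fitting sequence, the layers processed so far send the pin $z$ to $y_z$ and send each token $x$ in the group of $C$ to $f_C(x)$. This holds after the embedding.

Suppose it holds for a template of bounded complexity with loads at least $K^{b+1}$. We process one more layer and obtain loads at least $K^b$.

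*Step 1: pin the vertices.* Take the cells one at a time. If $C$ has $q$ vertices and center $c$, replace it by $c+(1-i/K^2)(C-c)$. Choose the positive integer $i$ so that the new vertices differ from all existing pins. Each vertex and pin exclude at most one value, so $i$ can be bounded.

Make the new vertices pins, and reduce the load by $q$. These pins lie in the old cell and have mean $c$. Any sequence fitting the new template therefore fits the old one, and the invariant is preserved. Moreover, every vertex $z$ of a cell $C$ is now a pin with $y_z=f_C(z)$.

*Step 2: find where the next layer is affine.* A feed-forward layer acts affinely on any part of $C$ on which the signs of its pre-activations are constant. These pre-activations are affine functions of $x$.

Now consider an attention head and a query vector $\xi$. Let $J$ be the set of pins that maximize $\langle\xi,y_z\rangle$. On the open set $C$, the affine function $\langle\xi,f_C(x)\rangle$ is either constant or strictly smaller than its maximum over the vertices. Hence the head selects the whole group of $C$ if all vertices of $C$ belong to $J$, and selects none of that group otherwise. The average of the selected states is
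$$\frac{\sum_{z\in J}y_z+\sum_Cn_Cf_C(c_C)}{|J|+\sum_Cn_C},\tag{5.5}$$
where $c_C$ is the center of $C$ and the sums over $C$ run over the cells with all vertices in $J$.

For a given $J$, the vector (5.5) has bounded cost and does not depend on the fitting sequence. This determines the new states of the pins. For a token $x$ in the group of $C$, the set $J$ is determined by the signs of the affine functions
$$x\mapsto\langle A_\nu f_C(x),y_z-y_{z'}\rangle.$$

For either type of layer, we have thus found a bounded list of affine functions on $C$, each of bounded cost. Wherever their signs are constant, the new state is an affine function of $x$ of bounded cost. Discard the constant functions from the list. The zero sets of the others cut $C$ into boundedly many cells $C_1,\dots,C_m$, with centers $c_1,\dots,c_m$.

*Step 3: split the load.* Let $C$ have load $n$, center $c$ and $q$ vertices. Give $C_2,\dots,C_m$ the load $n_j=K^b$, and give $C_1$ the load $n_1=K^b+i$, where $i\ge0$ is a bounded integer chosen below. Put
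$$n_0=n-\sum_{j=1}^mn_j,\qquad c_0=c-\frac1{n_0}\sum_{j=1}^mn_j(c_j-c).$$
Since $n\ge K^{b+1}-q$, we have $n_0\ge q\sum_{j\ge1}n_j\ge K^b$ for large $K$. By (5.4), $c_0\in C$.

For each function $\lambda$ in the list,
$$n_0\lambda(c_0)=n\lambda(c)-\sum_{j\ge1}n_j\lambda(c_j).$$
Since $\lambda(c_1)\ne0$, this vanishes for at most one value of $i$. Choose $i$ so that it vanishes for no $\lambda$. Then $c_0$ belongs to some $C_j$. The centrally symmetric cell $C_0=C_j\cap(2c_0-C_j)$ has center $c_0$, and we give it the load $n_0$.

Replace $C$ by $C_0,\dots,C_m$. We have $\sum_{j\ge0}n_j=n$ and $\sum_{j\ge0}n_jc_j=nc$, so every sequence fitting the new template fits the previous one. By Step 2, the invariant now includes the next layer. By Cramer's rule, the new vertices have bounded cost, so the complexity remains bounded.

After $\ell$ layers, i) and iii) hold. Step 1 moves each point of a cell by at most a bounded multiple of $1/K$, and Step 3 preserves the union of the closures of the cells. This gives ii) for large $K$. ∎

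### 5.5 Fooling

**The initial template.** Let $E$ be a set of $\kappa$-exposed pairs, and let radii $g_p\in[0,(k+1)s]$ be given for $p\in E$. For each $p\in E$, choose $w_p$ of cost at most $\kappa$ with $|w_p-z_p|\le R$. The box $Q_p=w_p+[-2R,2R]^d$ contains the ball of radius $R$ around $z_p$. Define a template $\mathcal T$ as follows.

- Its pins are the origin and, for each $p\in E$, the points of $(w_p+\mathbb Z^d)\cap Q_p$ at distance at least $g_p$ from $z_p$.
- Its cells are obtained by cutting $[0,K]^d$ along the hyperplanes of all facets of the boxes $Q_p$, and keeping the open boxes that lie outside every $Q_p$.
- Every load is $K^{d+2+\ell}$.

The complexity of $\mathcal T$ is bounded in terms of $\kappa,N,R,d,\ell$. Lemma 5.3 therefore gives a template $\mathcal T'$ of complexity at most some $\Phi(\kappa)\ge\kappa$, where $\Phi$ does not depend on $\theta,K,E$ or the radii.

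**The choice of an edge.** Set $\kappa_0=1$ and $\kappa_{i+1}=\Phi(\kappa_i)$ for $0\le i\le\binom N2$. Fix $K$ large enough for Lemmas 5.2 and 5.3, and for the estimates below, at each of these finitely many levels. This fixes the dataset. Suppose that some $\theta$ solves Problem 1.1 for it.

The sets $E_i$ of $\kappa_i$-exposed pairs are nested, so $E_i=E_{i+1}$ for some $i\le\binom N2$. Call this set $E$. Lemma 5.2 gives $t|E|\le tP/d<e(H)$. Hence some edge $ab$ of $H$ belongs to no $F_p$ with $p\in E$.

For $j\in\{a,b\}$, define
$$g^j_p=\begin{cases}\frac12\big(h_p(a)+h_p(b)\big),&p\in E,\\h_p(j),&p\notin E.\end{cases}$$
By (5.2), $|g^j_p-h_p(j)|\le s/2$ for all $p$.

Construct $\mathcal T$ and $\mathcal T'$ at level $\kappa_i$, using the common radii on $E$. The pins and centers of $\mathcal T'$ have cost at most $\kappa_{i+1}$. Since $E_{i+1}=E$, they are more than $R$ from every site $z_p$ with $p\notin E$. Together with Lemma 5.3 i), this shows that all pins belong to $\Omega(g^a)\cap\Omega(g^b)$.

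**Filling the cells.** Fix $j\in\{a,b\}$. We construct a sequence $\widetilde X^j\subset\Omega(g^j)$ with distinct tokens that fits $\mathcal T'$. Begin with the pins. For $y\in\{0,\dots,K\}^d$, consider the open set
$$O_y=\{x:\ |x-y|<\sqrt d,\ \ |x-z_p|>g_p^j\text{ for all }p\}.$$
Whenever a cell $C$ of $\mathcal T'$ meets $O_y$, add a new token from $C\cap O_y$ to the group of $C$.

This puts $n'\le(K+1)^d$ tokens $x_1,\dots,x_{n'}$ in that group. If $C$ has center $c$, the remaining tokens must have mean
$$c'=c-\frac1{n_C-n'}\sum_{l=1}^{n'}(x_l-c).$$
Since $n_C\ge K^{d+2}$, for large $K$ we have $|c'-c|<1$, and (5.4) gives $c'\in C$. The cell $C$ avoids the boxes $Q_p$, and $c$ is more than $R$ from the other sites. Thus a neighborhood of $c'$ lies in $C\cap\Omega(g^j)$. Complete the group with $n_C-n'\ge2$ new distinct points of this neighborhood whose mean is $c'$.

**The size of the perturbation.** Let $x\in\Omega(g^j)$. Move it radially by at most $\sqrt d$ to a point $x'$ with $|x'-z_p|\ge g_p^j+\sqrt d$ for all $p$. If $x'\in Q_p$ for some $p\in E$, then rounding $x'$ to $w_p+\mathbb Z^d$ gives a pin.

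Otherwise, $x'$ is in the closure of a cell of $\mathcal T$. By Lemma 5.3 ii), some point $x''$ of a cell of $\mathcal T'$ has $|x''-x'|<1$. This point belongs to $O_y$ for its nearest lattice point $y$, so some token lies within $2\sqrt d$ of it.

In both cases, $x$ is within $4\sqrt d$ of $\widetilde X^j$. By (5.3) and (5.1),
$$d_H(\widetilde X^j,X^j)\le4\sqrt d+s/2+2\sqrt d\le r.$$

Both $\widetilde X^a$ and $\widetilde X^b$ fit $\mathcal T'$, so $\mathrm T_\theta$ sends the origin to the same point on both inputs. This point lies in $Y^a\cap Y^b=\emptyset$, a contradiction. Proposition 5.1 is proved. ∎

### 5.6 Overall complexity estimate

Proposition 5.1 and Lemma 4.1 give $P^\star=\Omega_k(dN^{1+1/k})$. For $k=1$, the complete graph has $t=1$ and gives $P^\star\ge d\binom N2$.

Finally, take admissible inputs with rational coordinates, and outputs whose $dM$ coordinates are algebraically independent. All output coordinates of $\mathrm T_\theta$ on these inputs lie in the field $\mathbb Q(\theta)$, whose transcendence degree is at most $P$. Thus $P^\star\ge dM$, and Theorem 1.4 follows. ∎

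**Remark 5.4.** Proposition 5.1 needs disjoint outputs only along the edges of $H$. Every graph has a bipartite subgraph with at least half of its edges. The bound $\Omega_k(dN^{1+1/k})$ therefore already holds for binary classification.

## 6 Proof of Theorem 1.5

### 6.1 Proof strategy

Let $d_H(X,X^j)\le r$. Comparing every input at every witness would multiply the bound of Lemma 4.3 by $N$. We avoid this with a knockout tournament, in three steps.

1. **Comparison.** Given two candidates, retrieve one witness that resolves them and measure its distance from $X$.
2. **Identification.** Arrange the comparisons in a balanced tree. Each subtree has its own witness list, so the costs form a geometric series.
3. **Interpolation.** Once $j$ is known, distribute the tokens of $X$ over $Y^j$.

By Assumption 1.2 ii), $X$ has diameter at least $\eta=\min_i\operatorname{diam}X^i-2r>0$. We can therefore use Lemma 4.5 ii).

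### 6.2 Comparison

The identity
$$\min\{\delta,|y|\}^2=\delta^2\min\Big\{1,\ \sum_{i=1}^d\min\{1,|y_i|/\delta\}^2\Big\}$$
and Lemma 4.4 iv), with $\varepsilon=\gamma^2/(4d\delta^2)$, give a function $\psi$ computed by $\mathcal O(d\Lambda)$ blocks such that
$$\big|\psi(y)-4\gamma^{-2}\min\{\delta,|y|\}^2\big|\le1\qquad\text{for all }y\in\mathbb R^d.$$
Consequently, $\Psi_z(X)=\min_{x\in X}\psi(x-z)$ is within $1$ of $4\varphi_z(X)^2/\gamma^2$.

Suppose $z$ resolves $\{a,b\}$, with $\varphi_z(X^a)<\varphi_z(X^b)$. Put $\alpha=\varphi_z(X^a)+r$, so that $0\le\alpha\le\delta$. If $j=a$, then $\varphi_z(X)\le\alpha$. If $j=b$, then $\varphi_z(X)\ge\alpha+\gamma$. The integer $\tau=\lfloor4\alpha^2/\gamma^2\rfloor+2$ has $\mathcal O(\Lambda)$ binary digits and satisfies
$$\Psi_z(X)<\tau\ \text{ if }j=a,\qquad\Psi_z(X)\ge\tau\ \text{ if }j=b.\tag{6.1}$$

Now let $S\subset[N]$ be an interval of $n\ge2$ indices. Lemma 4.3 gives a list of witnesses for the inputs indexed by $S$. For each pair $a_1<a_2$ in $S$, tabulate three integers:

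- the position in the list of a witness $z$ that resolves the pair;
- the corresponding threshold $\tau$;
- the bit $o=\mathbf 1[\varphi_z(X^{a_2})>\varphi_z(X^{a_1})]$.

Suppose that all tokens hold the same candidates $a_1<a_2$ from $S$ in two registers. The comparison proceeds as follows.

1. Read the three table entries by Lemma 4.4 iii).
2. Subtract $z$ from the first $d$ coordinates by Lemma 4.4 i).
3. Compute $\Psi_z(X)$ using $\psi$ and Lemma 4.5 i), and then add $z$ back.
4. Compute $\beta=\mathbf 1[\Psi_z(X)\ge\tau]$ by Lemma 4.5 ii).
5. Return $\max\{a_1,\ a_2-N|\beta-o|\}$.

The result is $a_2$ if $\beta=o$, and $a_1$ otherwise. By (6.1), it equals $j$ whenever $j\in\{a_1,a_2\}$. The bit $\beta$ is exact, so the result is a valid candidate, common to all tokens, even when both candidates are wrong.

Since $\log n=\mathcal O(kn^{1/k})$, the number of blocks is
$$\mathcal O\big(kn^{1+1/k}+n(\log n+\Lambda)+d\Lambda\big)=\mathcal O\big(kn^{1+1/k}+(n+d)\Lambda\big).\tag{6.2}$$

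### 6.3 Identification

We define recursively, for an interval $S$, a routine that returns an element of $S$ and returns $j$ whenever $j\in S$. For a singleton, it writes a constant. Otherwise, it splits $S$ into two nearly equal intervals, runs their routines to obtain $a_1<a_2$, and compares these candidates using the witness list of $S$.

While the second routine runs, $a_1$ is kept on a stack stored in one register. Let $b=\lceil\log_2(N+1)\rceil$. On entry at recursion depth $i$, this register holds an integer in $[0,2^{bi})$. We add $2^{bi}a_1$ before the second routine, and remove these $b$ digits afterwards by Lemma 4.4 ii). This costs $\mathcal O(\log N)$ blocks per comparison and restores the stack.

The recursion tree does not depend on $X$. It therefore unrolls into a fixed list of blocks that uses a constant number of registers. For $S=[N]$, these blocks write $j$ into a register of every token and preserve the first $d$ coordinates.

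### 6.4 Interpolation

In each input $X^v$, choose $m^v$ tokens with pairwise distances greater than $2r$. List all the chosen tokens as $p_1,\dots,p_M$, so that those of $X^v$ are indexed by an interval $I_v$. Write $v(i)=v$ for $i\in I_v$, and index the outputs so that $Y^v=\{y_i:i\in I_v\}$.

Each of the quantities
$$\lambda_i(x)=2\langle p_i,x\rangle-|p_i|^2-B|j-v(i)|$$
can be computed by $\mathcal O(1)$ blocks. The tokens of all admissible $X$ lie in a fixed bounded set. We may therefore choose the constant $B$ so that $\mu(x)=\max_i\lambda_i(x)$ satisfies $\mu(x)-\lambda_i(x)\ge1$ for all $i\notin I_j$.

For $i\in I_j$, we have $\lambda_i(x)=|x|^2-|x-p_i|^2$. Hence there is $\varepsilon\in(0,1]$, depending only on the dataset and $r$, such that
$$i\in I_j,\ |x-p_i|\le r\quad\Longrightarrow\quad\lambda_i(x)\ge\lambda_{i'}(x)+\varepsilon\ \text{ for all }i'\ne i.$$

With two running maxima, $\mathcal O(M)$ blocks compute $\mu(x)$ and then
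$$\iota(x)=\max_i\Big\{i-\frac M\varepsilon\big(\mu(x)-\lambda_i(x)\big)\Big\}.$$
The $i$-th term is at most $i$. It equals $i$ when $\lambda_i=\mu$, and it is at most zero when $\mu-\lambda_i\ge\varepsilon$. Therefore $\lfloor\iota(x)\rfloor\in I_j$ for every token of $X$. Moreover, $\iota(x)=i$ if $i\in I_j$ and $|x-p_i|\le r$.

Compute $\lfloor\iota(x)\rfloor$ by binary search, with $\mathcal O(\log(2M))$ applications of Lemma 4.5 ii). Clear the first $d$ coordinates, and add $y_{\lfloor\iota(x)\rfloor}$ by Lemma 4.4 i). Every token is now in $Y^j$. Each $p_i$ with $i\in I_j$ has a token of $X$ within distance $r$, so every element of $Y^j$ is attained. Thus $\mathrm T(X)=Y^j$.

### 6.5 Overall construction and complexity estimate

At depth $i$, the recursion has at most $2^i$ comparisons, each on an interval of size at most $2N/2^i$. There are $N-1$ comparisons and $\mathcal O(\log N)$ levels. By (6.2), identification takes
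$$\mathcal O\Big(kN^{1+1/k}\sum_{i\ge0}2^{-i/k}+N\Lambda\log N+Nd\Lambda\Big)=\mathcal O\big(k^2N^{1+1/k}+N(d+\log N)\Lambda\big)$$
blocks, including the stack operations. Interpolation takes $\mathcal O(M+d\log(2M))=\mathcal O(M+d\Lambda)$ blocks. Each block has $\mathcal O(d)$ parameters, which proves Theorem 1.5. ∎

For fixed $d$ and $\delta/r$, we have $N(d+\log N)\Lambda=o(N^{1+1/k})$. Corollary 1.6 follows.

## 7 Conclusion

### 7.1 Summary of results

Hardmax transformers can interpolate sequences robustly at every radius below half the separation, with a size that does not depend on the input lengths. For large $N$ and non-integer $\delta/(2r)$, the optimal parameter count has order $d(N^{1+1/k}+M)$, where $k=\lfloor\delta/(2r)\rfloor$. In [1], the cost of storing the outputs determines the order of the parameter count. Under Hausdorff perturbations, identifying the input becomes the dominant cost whenever the outputs are short.

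### 7.2 Perspectives and open questions

#### 7.2.1 Bounded lengths

Theorem 1.4 concerns bounds that hold for all input lengths, as those of [1] do. Its hard inputs are very long, and the proof gives no useful estimate of their length. We do not know the optimal size when lengths are polynomial in $N$, or when perturbations may only move existing tokens.

#### 7.2.2 Critical and small radii

When $\delta/(2r)$ equals an integer $k\ge2$, our theorems only place the exponent between $1+1/k$ and $1+1/(k-1)$. It is also open whether the factor $\log^2N$ in Corollary 2.1 can be removed.

#### 7.2.3 Embedding dimension

Our construction uses a constant number of extra coordinates and rank-one value matrices. We do not know whether the same rate is attainable in dimension exactly $d$ with scalar value matrices.
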